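# Optimal Triplet Designs under a Dimension Cap

Claude

*Autonomous unpublished manuscript*

Exact question counts for fixed dimension and sufficiently many stimuli

Research paper | January 2027

## Abstract

Triplet choice probabilities reveal only differences between squared distances. They are known to determine every geometry of $n$ stimuli in dimension $r\le n-2$ when the questions link all $N=\binom n2$ pairs into one connected comparison graph. This paper determines how many questions identification needs, assuming exact probabilities, a known response law and questions fixed in advance. For fixed $r\ge2$ and all sufficiently large $n$, the minimum number of three-way questions that identifies every geometry of dimension at most $r$ is exactly $\lceil tN/(2t+1)\rceil$, where $t=\lfloor3r/2\rfloor$. For two-way questions about a reference stimulus, the minimum is exactly $\lceil2rN/(2r+1)\rceil$, for fixed $r\ge1$ and large $n$. The optimal comparison graphs have quadratically many components, and the dimension cap fixes all their offsets. Connectivity is necessary precisely when $n\le2r+2$. If a null set of geometries may be ignored, about $rn/2$ three-way questions suffice, and an explicit design is optimal to within one question.

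**Keywords:** triplet comparisons; identifiability; Euclidean distance matrices; experimental design; inertia; graph decompositions

## The claim to be checked

**For fixed dimension and sufficiently many stimuli, the counts above identify every geometry, and any design with one question fewer confuses two geometries.** Both halves are proved below. The word "every" includes configurations with coincident or collinear points.

## Prologue: Many scales without a common zero

Show someone three textures and ask which two are most alike. Under a softmax response law, the choice probabilities give three squared distances up to a shared additive constant. A second question with a pair in common extends that scale by two more distances. An experiment thus divides the pairs into classes, each measured from its own unknown zero.

A bound on the dimension can locate one unknown zero. Every further zero that it can locate saves a comparison. The design problem is to find how small the classes can be, and whether they can all be that small together.

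### What this paper claims

**Established.** A connected comparison graph and a cap $r\le n-2$ give uniqueness [1]. For complete comparisons and $n>r+2$, this was shown earlier in [2]. Connectivity costs $\lfloor N/2\rfloor$ three-way questions or $N-1$ two-way questions.

**Proved here.** Theorem 1 keeps the same conclusion and gives the exact minimum cost for large $n$. Theorem 2 locates the boundary at which connectivity stops being necessary, for every $r$. Theorem 3 treats almost every geometry, for all $n\ge r+2$.

**Left open.** The exact minimum when $n$ lies between $2r+3$ and the threshold of Theorem 1, and a possible gap of one question in Theorem 3.

**Not claimed.** A practical value for that threshold, which is very large in this proof. Optimality for adaptive questioning or for the number of noisy responses.

## Earlier identification results and the closest methods

The starting point is Theorem 1 of *Qualia-Space Models* [1], which removes the single offset of a connected design. Jain, Jamieson and Nowak recover the same offset as an eigenvalue [2, Theorem 4], and credit an alternative proof to Tarazaga and Gallardo. Ghosh, Chen and Yue apply that formula to $r+3$ landmarks and locate the other stimuli from them [3]. This is economical, but it requires the landmarks to span the configuration. Schulze, Serocold and Theran study classes of edges whose lengths may change together [4]. Their characterization concerns local rigidity of generic frameworks.

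Several tools below are borrowed. Proposition 1 is the distance version of a criterion from quantum tomography [5]. The bound on eigenvalue signs by a vertex cover is Cvetković's inertia argument. Decomposing graphs by cyclotomic classes is Wilson's method [6]. Proposition 7 combines a count of zero patterns [7] with the density of low-rank matrices having nonzero diagonal, as in work on minrank [8, 9].

The new ingredients are the sharp minimum size of a class and a construction that fixes all offsets without any large reference class.

# Questions, classes and differences

Throughout, $r\ge1$, $n\ge r+2$, $N=\binom n2$ and $t=\lfloor3r/2\rfloor$.

| Term | Meaning |
|---|---|
| Geometry $X$ | Points $x_1,\dots,x_n\in\mathbb R^r$, with $\Delta^X_{ij}=\lVert x_i-x_j\rVert^2$. |
| Triple $\{i,j,k\}$ | The three-way question of [1]. Each of its three pairs $ab$ is chosen with probability proportional to $\exp(-\Delta^X_{ab}/\tau)$, where $\tau>0$ is known. |
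| Anchored question $(i;j,k)$ | The two-way question of [2]. It involves the pairs $ij$ and $ik$. Its response probability is a known injective function of $\Delta^X_{ij}-\Delta^X_{ik}$. |
| Design | A set of questions of one format, fixed in advance. |
| Comparison graph | The graph on all $N$ pairs that joins pairs involved in a common question. |
| Class | A component of the comparison graph, viewed as a set of edges of $K_n$. |

A design *identifies* $X$ if every geometry $Y$ in $\mathbb R^r$ with the same probabilities has $\Delta^Y=\Delta^X$. It is *universal* if it identifies every $X$. Let $u_3(n,r)$ and $u_2(n,r)$ be the least sizes of universal designs of triples and of anchored questions.

Call $M=\Delta^X-\Delta^Y$ an *$r$-difference*. Its principal submatrices are also $r$-differences. With points as rows, $M=g\mathbf1^\top+\mathbf1g^\top-2XX^\top+2YY^\top$ for some vector $g$, so $\operatorname{rank}M\le2r+2$.

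The probabilities of a question determine exactly the differences between its squared distances. Thus $X$ and $Y$ have equal probabilities if and only if $M$ is constant on each class, as in [1, Proposition 6]. **A design is universal exactly when zero is the only $r$-difference that is constant on each class.**

**Proposition 1** (Inertia criterion). *A symmetric matrix $M$ with zero diagonal is an $r$-difference if and only if the form $z^\top Mz$ on $\mathbf1^\perp$ has at most $r$ positive and at most $r$ negative eigenvalues.*

*Proof.* If $M=\Delta^X-\Delta^Y$ and $z\perp\mathbf1$, then

$$z^\top Mz=2\|Y^\top z\|^2-2\|X^\top z\|^2.$$

Every $(r+1)$-dimensional subspace meets both $\ker X^\top$ and $\ker Y^\top$ nontrivially, so the form cannot be definite on it. Conversely, diagonalizing a form with the stated signs gives $n\times r$ matrices $X,Y$ satisfying the display. Evaluating it at differences of two coordinate vectors gives $M=\Delta^X-\Delta^Y$. □

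If all off-diagonal entries equal $c$, the form is $-c\|z\|^2$. This gives the theorem of [1] in the following shape.

**Clique rule.** *An $r$-difference that is constant on all pairs among $r+2$ stimuli is zero on those pairs.*

# How small a class can be

**Reader's guide.** If $r$ stimuli touch every pair of a class, its offset cannot always be recovered. This gives the lower bounds. A strip of triangles and a path show that the resulting class sizes are sharp.

**Proposition 2** (Lower bounds). *For all $n\ge r+2$,*

$$u_3(n,r)\ge\frac{t}{2t+1}N,\qquad u_2(n,r)\ge\frac{2r}{2r+1}N.$$

*Proof.* Suppose a class has a vertex cover $C$ with $|C|\le r$, and let $A$ be its adjacency matrix. Then $z^\top Az=0$ whenever $z$ vanishes on $C$. Every $(r+1)$-dimensional subspace contains a nonzero such $z$, so $A$ is an $r$-difference by Proposition 1. It is nonzero and constant on each class. Hence no class of a universal design has such a cover.

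Consider a class with $j$ triples and $p$ pairs. Starting from one pair, list its triples so that each contains a pair already reached. Each adds at most two pairs, so $p\le2j+1$.

Suppose $p=2j+1$. Then each step takes an old pair $uv$ and adds two new pairs $uw,vw$. Repeat this construction abstractly, using a fresh vertex for $w$ at every step. The resulting graph has $j+2$ vertices and maps onto the class, bijectively on edges. It is 3-colorable, since each added vertex has two earlier neighbors. The two smallest color classes therefore map to a vertex cover of size at most $\lfloor2(j+2)/3\rfloor$. For $j\le t-1$ this is at most $r$, so $j\ge t$.

Each class thus has either $p\le2j$, or $p=2j+1$ and $j\ge t$. In both cases $j\ge tp/(2t+1)$. Sum over the classes.

For anchored questions, a class with $p$ pairs is a connected graph and needs at least $p-1$ questions. List its edges so that each after the first meets an earlier one, and attach each by a fresh leaf. This gives a tree on $p+1$ vertices mapping onto the class. The smaller side of the tree gives a cover of size at most $\lfloor(p+1)/2\rfloor$. Hence $p\ge2r+1$, and $p-1\ge2rp/(2r+1)$. Sum again. □

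## Two graphs that meet the bounds

The *strip* has vertices $1,\dots,t+2$, with $i,j$ adjacent when $1\le|i-j|\le2$. Its $t$ consecutive triples link its $2t+1$ edges into one class. The *path* has $2r+1$ edges, linked by $2r$ anchored questions.

**Proposition 3** (Block rule). *Let $H$ be the strip or the path, together with one isolated vertex. If an $r$-difference equals $c$ on the edges of a copy of $H$ and zero on its non-edges, then $c=0$.*

*Proof.* It suffices to find an $(r+1)$-dimensional subspace on which the adjacency form is negative definite. Adjusting the isolated coordinate moves that subspace into $\mathbf1^\perp$ without changing the form, and Proposition 1 then excludes $c\ne0$.

The path has eigenvalues $2\cos(\pi j/(2r+3))$ for $1\le j\le2r+2$. Exactly $r+1$ are negative.

For the strip, put $p=\lfloor r/2\rfloor+1$ and $p'=\lceil r/2\rceil$. Then $p+p'=r+1$ and $2p+p'=t+2$. Name the coordinates, in order, $a_1,b_1,c_1,a_2,b_2,c_2,\dots$. With $\sigma_i=a_i+b_i$ and $\sigma_{p+1}=0$, half the adjacency form is

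$$\sum_{i\le p}a_ib_i+\sum_{i<p}b_ia_{i+1}+\sum_{i\le p'}c_i(\sigma_i+\sigma_{i+1}).$$

Given $(a,y)\in\mathbb R^p\times\mathbb R^{p'}$, set $\sigma_i=0$ for $i>p'$ and $\sigma_i=-y_i-\sigma_{i+1}$ for $i=p',\dots,1$. Take $b_i=\sigma_i-a_i$ and $c_i=\Lambda y_i$. The expression becomes

$$-\Big(\sum_{i\le p}a_i^2+\sum_{i<p}a_ia_{i+1}\Big)+\beta(a,y)-\Lambda\|y\|^2,$$

where $\beta$ is bilinear and independent of $\Lambda$. The bracket equals $\frac12\big(a_1^2+a_p^2+\sum_{i<p}(a_i+a_{i+1})^2\big)$ and is positive definite. For large $\Lambda$, the whole expression is negative definite in its $r+1$ variables. □

# Fixing every offset at once

**Reader's guide.** The block rule settles one class once its neighbors are settled, but an optimal design offers no place to start. The construction makes the dependence run around a long cycle. One nonzero offset then forces many others, and low rank spreads them further. Independent random choices exclude all such widespread errors together.

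In this part, $H$ is the path, or the strip with $r\ge2$, together with one isolated vertex. Let $e\ge3$ be its number of edges. Besides the block rule, we use three evident properties of $H$:

- It has an induced path on three vertices.
- It has two disjoint edges.
- It has two vertices whose degrees differ by one.

An *$H$-decomposition* of a graph $G$ is a family of copies of $H$, called *blocks*, whose edges partition those of $G$. Each block includes a specified isolated vertex. A matrix is *constant on a block* if it is constant on that block's edges.

The decomposition is *forcing* if every $r$-difference on the vertices of $G$ that is constant on each block vanishes on all edges of $G$. A union of forcing decompositions of edge-disjoint graphs is forcing.

## A coloring that contains every small pattern

The following facts are standard in the cyclotomic method [6].

**Proposition 4** (Cyclotomic coloring). *Let $d\ge2$ and $k\ge1$. Let $q>k^2d^{2k}$ be a prime power with $2d\mid q-1$. The pairs of $\mathbb F_q$ have a coloring with $d$ colors such that:*

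*(i) Given at most $k$ distinct points and a color for each, some further point is joined to them in those colors.*

*(ii) There is a set $\Pi$ of color-preserving permutations, containing the identity, in which exactly one member takes any given pair to any given pair of the same color.*

*Proof.* Let $C$ be the group of nonzero $d$th powers. It contains $-1$, so we may color $xy$ by the coset $(x-y)C$. For (ii), take the maps $x\mapsto cx+b$, where $b\in\mathbb F_q$ and $c$ runs through representatives of $C/\{\pm1\}$ that include $1$.

For (i), let the points be $a_1,\dots,a_\ell$, and let $\chi$ be a multiplicative character of order $d$. By orthogonality, $d^\ell$ times the number of suitable points equals

$$\sum_{j\in\{0,\dots,d-1\}^\ell}\omega_j\sum_{x\notin\{a_1,\dots,a_\ell\}}\chi\Big(\prod_i(x-a_i)^{j_i}\Big),$$

where $|\omega_j|=1$ and $\omega_0=1$. The term $j=0$ is $q-\ell$.

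Weil's bound [10, Theorem 5.41] states that $|\sum_x\chi(g(x))|\le(\ell-1)\sqrt q$ when $g$ is monic, is not a $d$th power and has at most $\ell$ distinct roots. Every other term therefore has modulus at most $(\ell-1)\sqrt q+\ell\le\ell\sqrt q$. The total is at least $q-d^\ell\ell\sqrt q>0$. □

## A graph with competing decompositions

**Proposition 5** (Switching graph). *There are a graph $P$ and a nonempty finite set $\mathcal D$ of decompositions of $P$ into induced copies of $H$ with the following property. An $r$-difference that is constant on every block of every member of $\mathcal D$ vanishes on the edges of $P$.*

*Proof.* Apply Proposition 4 with colors $0,1,\dots,e$, with $k=\max(|V(H)|,r+2)$, and with any admissible $q$. Let $P$ consist of the pairs of nonzero color.

Call a copy of $H$ *rainbow* if its edges use each of $1,\dots,e$ once and its non-edges have color $0$. By (ii), the $\Pi$-images of a rainbow copy decompose $P$ into induced copies of $H$, including the original copy. Let $\mathcal D$ consist of all these decompositions. By (i), it is nonempty.

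Let $M$ be an $r$-difference constant on all their blocks. Suppose $xy$ and $xw$ have different nonzero colors and $yw$ has color $0$. Map an induced three-vertex path of $H$ to $y,x,w$. By (i), this extends one vertex at a time to a rainbow copy. Hence $M_{xy}=M_{xw}$.

Now take any two edges $xy,xz$ of $P$. Since $e\ge3$, property (i) gives $w$ such that $xw$ has a nonzero color different from both of theirs, while $yw$ and $zw$ have color $0$. Then $M_{xy}=M_{xw}=M_{xz}$.

By (i), $P$ is connected and contains $K_{r+2}$. So $M$ is constant on the edges of $P$, and the clique rule makes the constant zero. □

## One complete graph with no free offset

**Proposition 6** (A forcing complete graph). *Some $K_q$ with $q\ge3$ has a forcing $H$-decomposition.*

*Proof.* Fix $P$ and $\mathcal D$ from Proposition 5. Let $P$ have $v$ vertices and $f$ edges, and put $\rho=2r+2$.

*Step 1: cells arranged in a cycle.* Take a large prime $Q>v^2$ with $Q\equiv1\pmod{2f}$. Set

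$$L=\frac{Q-1}{2f},\qquad d=fL,\qquad q=Q^{2v+1}.$$

Proposition 4 applies with $k=v$. Name the colors $(\ell,g)$, where $\ell\in\mathbb Z/L\mathbb Z$ and $g$ is an edge of $P$. Call $\ell$ the *level* of a pair with that color.

For each $\ell$, property (i) gives an injection $\phi_\ell:V(P)\to\mathbb F_q$ that sends each edge $g$ to a pair of color $(\ell,g)$ and each non-edge to a pair of level $\ell+1$. Call the copies $\pi\phi_\ell(P)$, for $\pi\in\Pi$, *cells*. By (ii), their edges partition $K_q$.

Any two points $x,y$ lie together in at most $v^2$ cells. Indeed, once we choose which pair of vertices of $P$ maps to $xy$, the level of $xy$ determines $\ell$, and (ii) allows at most one $\pi$.

In each cell, independently, place a uniformly random member of $\mathcal D$. Every outcome is an $H$-decomposition of $K_q$. Call a nonzero $r$-difference a *candidate* if it is constant on all blocks of at least one outcome. Fix a candidate $M$ and such an outcome, and let $s$ be the number of nonzero rows of $M$.

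*Step 2: a candidate has many nonzero rows.* A nonzero entry at level $\ell$ lies in a block on which $M$ is a nonzero constant. That block is induced in its cell, so its non-edges have level $\ell+1$. By the block rule, $M$ is nonzero on one of them. Going around the cycle gives a nonzero entry at every level. Therefore

$$s\ge\sqrt L.\tag{1}$$

*Step 3: a candidate is nonzero in many cells.* At most $\rho$ columns span the column space of $M$, and each nonzero row is nonzero in one of them. Some point $x$ therefore has at least $s/\rho$ nonzero entries $M_{xy}$. These are edges of at least $s/(\rho v)$ cells.

In each such cell, select a block on which $M$ is nonzero and an edge of that block avoiding $x$. This is possible because $H$ has two disjoint edges. The selected edges are distinct. Each point lies on at most $v^2$ of them, since all these cells contain $x$. Greedy selection gives disjoint edges $y_1y_1',\dots,y_\mu y_\mu'$ with nonzero entries and $\mu\ge s/(2\rho v^3)$.

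The $\mu\times\mu$ matrix $R_{ij}=M_{y_iy_j'}$ has nonzero diagonal and rank at most $\rho$. Join distinct indices $i,j$ when $R_{ij}$ or $R_{ji}$ is nonzero. An independent set indexes a nonsingular diagonal submatrix, so it has size at most $\rho$. By Turán's theorem, this graph has at least $(\mu^2/\rho-\mu)/2$ edges.

Counting the diagonal too, $R$ has at least $\mu^2/(2\rho)$ nonzero entries. They occupy distinct pairs of $K_q$, and each cell has $f$ edges. Hence

$$M\text{ is nonzero on an edge in at least }\gamma s^2\text{ cells},\qquad\gamma=\frac1{8\rho^3v^6f}.\tag{2}$$

*Step 4: some outcome excludes every candidate.* In each cell counted in (2), Proposition 5 supplies a member of $\mathcal D$ with a block on which $M$ is not constant. The probability that $M$ is constant on all blocks of the random outcome is thus at most $\exp(-\gamma s^2/|\mathcal D|)$.

This event depends only on the *pattern* of $M$, meaning the record of which entries are equal. By [7, Theorem 1.1], $m$ real polynomials of degree at most two in $w$ variables have at most $\binom{2m+w}{w}\le(2m+1)^w$ zero patterns.

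Once the $s$ nonzero rows are specified, the pattern is determined by their principal submatrix, including its zero diagonal. Equalities there are the vanishing of at most $s^4$ quadratics in the $2rs$ relevant coordinates of $X$ and $Y$. So the candidates with $s$ nonzero rows have at most

$$q^s(2s^4+1)^{2rs}\le q^{11rs}$$

patterns. By (1), the probability that the outcome is not forcing is at most

$$\sum_{s\ge\sqrt L}\exp\!\big(11rs\log q-\gamma s^2/|\mathcal D|\big).$$

As $Q\to\infty$, the quantities $r,v,f,\gamma,|\mathcal D|$ stay fixed. Meanwhile $\sqrt L$ has order $\sqrt Q$, and $\log q=(2v+1)\log Q$. The sum tends to zero, so a forcing outcome exists. □

## From one size to all large sizes

We use the following consequence of Barber, Kühn, Lo and Osthus [11, Theorem 1.2]. For every graph $F$ with at least one edge, there is $\varepsilon>0$ such that, for large $n$, an $n$-vertex graph $G$ decomposes into copies of $F$ whenever:

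- its minimum degree is at least $(1-\varepsilon)n$;
- its number of edges is divisible by that of $F$;
- its degrees are divisible by the greatest common divisor of the degrees of $F$.

**Proposition 7** (Forcing decompositions of all large orders). *Write $N=me+b$ with $0\le b<e$. For all sufficiently large $n$, the graph obtained from $K_n$ by deleting the edges of a $b$-edge star has a forcing $H$-decomposition.*

*Proof.* Take $q$ from Proposition 6 and put $\kappa=\binom q2$, a multiple of $e$. Build a graph $F$ from one copy of $H$ as follows. For each non-edge, add a $K_q$ consisting of that pair and $q-2$ new vertices.

Give each added clique its forcing decomposition, and use the original $H$ as one more block. An $r$-difference constant on these blocks vanishes on the cliques, and hence on the non-edges of $H$. By the block rule it vanishes on $H$ too. So $F$ has a forcing decomposition.

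Each new vertex has degree $q-1$. Each original vertex keeps its degree modulo $q-1$. Two degrees of $H$ differ by one, so the degrees of $F$ have greatest common divisor $1$.

The number $e_F$ of edges of $F$ satisfies $e_F\equiv e\pmod\kappa$, so $\gcd(e_F,\kappa)=e$. We can therefore choose $0\le j<e_F$ with $j\kappa\equiv me\pmod{e_F}$.

Remove from $K_n$ the edges of the star and of $j$ copies of $K_q$, all vertex-disjoint. The remainder has minimum degree at least $n-1-\max(q,e)$, and its number of edges is divisible by $e_F$. For large $n$ it decomposes into copies of $F$. Combine their forcing decompositions with those of the $j$ cliques. □

# The exact number of questions

**Theorem 1** (Optimal rank-constrained identification). *For each $r\ge1$ there is $n_0(r)$ such that, for all $n\ge n_0(r)$,*

$$u_3(n,r)=\left\lceil\frac{\lfloor3r/2\rfloor}{2\lfloor3r/2\rfloor+1}\binom n2\right\rceil\quad\text{if }r\ge2,$$

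$$u_2(n,r)=\left\lceil\frac{2r}{2r+1}\binom n2\right\rceil\quad\text{if }r\ge1.$$

*Both expressions are lower bounds for every $r\ge1$ and $n\ge r+2$.*

*Proof.* Proposition 2 gives the lower bounds.

For triples, apply Proposition 7 to the strip, so $e=2t+1$. Ask the $t$ consecutive triples of each of the $m$ blocks. If two geometries agree on these questions, their difference vanishes on every pair outside the star.

Pair up the leaves of the star, and ask each pair together with the center. If a leaf remains, ask it with the center and a stimulus outside the star. Each added triple contains a pair outside the star, so the difference vanishes on the star too. The design is universal. Since $0\le b<2t+1$, its size is

$$mt+\lceil b/2\rceil=\left\lceil\frac{t(me+b)}{2t+1}\right\rceil.$$

For anchored questions, use the path, so $e=2r+1$, and ask $2r$ questions per block. Compare each star edge with a non-star pair at its leaf. This design is universal and has $2rm+b=\lceil2rN/(2r+1)\rceil$ questions. □

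In dimensions $2$, $3$ and $4$, the optimal numbers of triples per pair tend to $3/7$, $4/9$ and $6/13$. A connected design needs asymptotically $1/2$.

Triples with $r=1$ reduce to a classical problem. An unasked pair is a class covered by one vertex, and the clique rule settles every asked triple. So a design is universal exactly when it covers all pairs. Fort and Hedlund's covering theorem [12] then gives $u_3(n,1)=\lceil\frac n3\lceil\frac{n-1}2\rceil\rceil$.

With unknown temperature, a universal triple design still identifies the geometry up to scale and isometry. This follows because $(Y,\tau')$ and $(\sqrt{\tau/\tau'}\,Y,\tau)$ give the same probabilities.

## When connectivity is necessary

We first record how to build connected designs without waste.

**Proposition 8** (Economical linking). *Suppose $m_0\ge1$ triples form one class with $2m_0+1$ pairs, and the graph of that class has a Hamilton path. Form $G$ by successively adding vertices joined to all earlier ones. If $G$ has $p$ edges, these form a single class of some design with $\lfloor p/2\rfloor$ triples.*

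*Proof.* Number the original vertices along the Hamilton path, followed by the added vertices. For each added vertex $j$ in turn, ask $\{j,j-1,j-2\}$, $\{j,j-3,j-4\}$, and so on. Each triple contains an already covered consecutive pair and two new pairs.

This leaves only the pairs $\{1,j\}$ for added even $j$. Cover them two at a time by triples $\{1,j,j'\}$. If one remains, use $\{1,2,j\}$. Every added triple contains an old pair, and all but possibly the last add two new pairs. With $m$ triples in total, $p$ is $2m+1$ or $2m$. □

**Theorem 2** (The connectivity boundary). *Let $r\ge1$ and $n\ge r+2$. In either format, a universal design with disconnected comparison graph exists if and only if $n\ge2r+3$. For $n\le2r+2$, we have $u_3(n,r)=\lfloor N/2\rfloor$ and $u_2(n,r)=N-1$.*

*Proof.* Suppose $n\le2r+2$ and there are at least two classes. Let $A$ be the adjacency matrix of one, and let $\lambda$ be the $\lceil(n-1)/2\rceil$th smallest eigenvalue of its form on $\mathbf1^\perp$. The matrix $A+\lambda(\mathbf1\mathbf1^\top-I)$ is nonzero and constant on each class. Its form has at most $\lfloor(n-1)/2\rfloor\le r$ eigenvalues of each sign. By Proposition 1, the design is not universal.

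Connected designs are universal by the clique rule. They need at least $\lfloor N/2\rfloor$ triples, and Proposition 8 attains this starting from one triple. They need at least $N-1$ anchored questions, attained by a spanning tree of the line graph of $K_n$.

Now let $n\ge2r+3$. Place one strip, and let $O$ be the set of remaining stimuli, so $|O|\ge2$. Ask the strip's triples and every triple containing no strip edge. The strip edges form one class. The other pairs form a second class, since each is linked to the pairs inside $O$, and those are linked to each other.

The strip vertices $1,4,7,\dots$ are pairwise nonadjacent and omit exactly $r+1$ strip vertices. Together with $O$ they form a clique of size $n-r-1\ge r+2$ in the second class. The clique rule forces that class's offset to zero, and the block rule does the same for the strip. For the anchored format, replace each triple by two questions linking its three pairs. □

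## What changes for almost every geometry

The quadratic cost in Theorem 1 is caused by a null set of configurations. Let $D=rn-\binom{r+1}2$, the number of degrees of freedom. The construction below uses coning, a standard operation in global rigidity [13].

**Theorem 3** (Almost every geometry, to within one triple). *For $r\ge1$ and $n\ge r+2$, some design with at most $\lfloor D/2\rfloor+1$ triples identifies Lebesgue-almost every geometry in $\mathbb R^r$. Every triple design with this property has at least $\lceil D/2\rceil$ triples.*

*Proof.* A design with $m$ triples gives a polynomial log-odds map to $\mathbb R^{2m}$. Almost every $X$ spans $\mathbb R^r$ affinely and is a point of maximal rank of this map. Near such an $X$, the fiber is a manifold of dimension at least $rn-2m$. The derivative of $X\mapsto\Delta^X$ has kernel of dimension $rn-D$, consisting of the infinitesimal isometries. If $2m<D$, the distances therefore vary along the fiber. This proves the lower bound.

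If $n=r+2$, then $D=N-1$ and Theorem 2 gives the upper bound. Assume $n\ge r+3$.

For $r=1$, cover the edges of an $n$-cycle by $\lceil n/2\rceil=\lfloor D/2\rfloor+1$ triples. By the clique rule, the increments $x_{i+1}-x_i$ are determined up to sign. In any competing geometry, the reversed increments must sum to zero. For almost every $X$, this forces none or all to be reversed.

For $r\ge2$, put $k=n-r+1\ge4$. Take a cycle $v_1,\dots,v_k$ and a hub $o$. Ask $\{v_1,v_2,v_3\}$ and all $\{o,v_i,v_{i+1}\}$ with $i\ne2$, reading indices modulo $k$. These $k$ triples form one class with $2k+1$ pairs: a wheel and the chord $v_1v_3$.

Add $r-2$ further hubs by Proposition 8. The resulting graph has

$$\binom{r-1}2+(r-1)k+k+1=D+2$$

edges and uses $\lfloor D/2\rfloor+1$ triples. The hubs and $v_1,v_2,v_3$ form a $K_{r+2}$, so the clique rule determines every edge length.

For almost every $X$, the hubs span an $(r-2)$-dimensional flat containing no cycle point. Align the hubs of a competitor with those of $X$. The distances to the hubs fix each cycle point's projection onto the flat and its distance from it. Only an angle $\theta_i$ in the orthogonal plane remains.

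The cycle edges fix each increment $\theta_{i+1}-\theta_i$ up to sign, modulo $2\pi$. Closing the cycle requires the reversed increments to sum to a multiple of $\pi$. For almost every $X$, no nonempty proper subset has such a sum. All signs then agree, and the competitor is a rotation or reflection of $X$. □

### Interpretation for approximate probabilities

Every universal design is also stable. By Proposition 1, the $r$-differences form a closed cone. The function $\max|M_g-M_{g'}|$, taken over pairs $g,g'$ in a common question, vanishes on that cone only at zero. Compactness of the cone's unit sphere gives a constant $C$, depending on the design and $r$, such that

$$\|\Delta^X-\Delta^Y\|_{\max}\le C\max_{g,g'}\big|(\Delta^X_g-\Delta^X_{g'})-(\Delta^Y_g-\Delta^Y_{g'})\big|$$

for all geometries $X,Y$ in $\mathbb R^r$. For triples, the maximum on the right is $\tau$ times the largest discrepancy in log-odds. This argument gives no numerical bound on $C$. The theorems count distinct questions, and the number of repetitions needed for a given accuracy is a separate problem.

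## References and source scope

[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, version 2.0.

Scope: The three-way model, the comparison graph and the theorem improved here.

[**2**] Jain, L., Jamieson, K., and Nowak, R. (2016). Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*. arXiv:1606.07081.

Scope: The anchored model and spectral recovery of one common offset.

[**3**] Ghosh, N., Chen, Y., and Yue, Y. (2019). Landmark ordinal embedding. *NeurIPS*. arXiv:1910.12379.

Scope: Recovery from spanning landmarks; the closest predecessor of Theorem 3.

[**4**] Schulze, B., Serocold, H., and Theran, L. (2018). Frameworks with coordinated edge motions. arXiv:1807.05376.

Scope: Generic local rigidity with classwise changes of length.

[**5**] Carmeli, C., Heinosaari, T., Schultz, J., and Toigo, A. (2014). Tasks and premises in quantum state determination. *Journal of Physics A* 47. arXiv:1308.5502.

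Scope: The eigenvalue-sign criterion adapted in Proposition 1.

[**6**] Wilson, R. M. (1972). Cyclotomy and difference families in elementary abelian groups. *Journal of Number Theory* 4, 17–47.

Scope: The method behind Proposition 4 and the orbit decompositions.

[**7**] Rónyai, L., Babai, L., and Ganapathy, M. K. (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* 14, 717–735.

Scope: The counting bound quoted in Proposition 6.

[**8**] Golovnev, A., Regev, O., and Weinstein, O. (2018). The minrank of random graphs. *IEEE Transactions on Information Theory* 64.

Scope: Density of low-rank matrices with nonzero diagonal, an idea used in Step 3 of Proposition 6 and hence in Proposition 7.

[**9**] Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics* 235.

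Scope: Earlier combination of that density bound with zero patterns.

[**10**] Lidl, R., and Niederreiter, H. (1997). *Finite Fields*, second edition. Cambridge University Press.

Scope: Weil's character-sum bound, quoted in Proposition 4.

[**11**] Barber, B., Kühn, D., Lo, A., and Osthus, D. (2016). Edge-decompositions of graphs with high minimum degree. *Advances in Mathematics* 288, 337–385. arXiv:1410.5750.

Scope: The decomposition theorem quoted before Proposition 7.

[**12**] Fort, M. K., and Hedlund, G. A. (1958). Minimal coverings of pairs by triples. *Pacific Journal of Mathematics* 8, 709–719.

Scope: The covering number, used only for triples in dimension one.

[**13**] Connelly, R., and Whiteley, W. (2010). Global rigidity: the effect of coning. *Discrete & Computational Geometry* 43, 717–735.

Scope: The coning principle. The special case in Theorem 3 is proved directly.
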